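# The Multiple Sequences Prophet Problem Under Observation Constraints Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are $M$ independent sequences of $n$ nonnegative i.i.d. random variables with known distributions. Only $K$ sequences can be observed at each instant, at most one element is irrevocably picked from each sequence, and the reward is the expected sum of the picks. Tsopelakos and Milenkovic introduced this problem and replaced its exponential dynamic program by a decoupling approach, which fixes the number of samples of each sequence in advance. We prove that the joint problem is PSPACE-complete, for finitely supported rational distributions and $n$ given in unary. For every fixed $K\ge1$, it is PSPACE-hard even to approximate the optimal reward within an inverse polynomial error, and even when every distribution has at most seven support points. Hence there is no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{PSPACE}$, and optimal policies do not always have polynomial-size circuits unless $\mathrm{MA}=\mathrm{PSPACE}$. We also show that, for every $K$, the worst-case ratio of the best fixed allocation to the joint optimum is exactly $1-1/e$. This disproves the guarantee of $0.745$ stated for the decoupling approach.

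## I. Introduction

A seller who runs many sales in parallel may be able to examine only a few offers at a time. The seller must then decide where to look as well as what to accept. Tsopelakos and Milenkovic [1] model this by $M$ independent i.i.d. sequences of length $n$, of which $K$ are observed at each instant.

A single sequence is well understood. A short recursion gives the optimal thresholds, and the Prophet Inequality compares their reward with the expected maximum, with tight constant $0.745\ldots$ [2], [3]. With several sequences, the dynamic program must remember which ones are still active, so it has exponentially many states. The response of [1] is to decouple the sequences. This leaves two questions: is the exponential computation necessary, and how much does decoupling lose?

Known hardness results do not answer the first question. Games against nature [4], restless bandits [5], online stochastic matching [6] and Bayesian selection in graphic matroids [7] are PSPACE-hard; see also [8]. Their inputs contain a formula, Markov chains or a graph, in which a computation can be written. Ordering independent variables for a single pick is NP-hard [9], but there each variable is observed only once. In the model of [1], the input is a list of distributions that never change, and a rejected sequence can be sampled again. One might therefore expect an index rule to be optimal.

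We prove that the problem is PSPACE-hard, even up to an inverse polynomial error and with seven-point distributions. For $K=1$, the hard distributions have equal means and are nearly identical, whereas identical distributions are handled in polynomial time. The result does not exclude an approximation scheme for fixed accuracy, such as is known for sequential posted pricing [10].

The idea is that the optimal threshold serves as a clock. We perturb a Bernoulli distribution so that each of certain chosen states has a threshold that no other state shares. Each sequence is a coarse quantization of this distribution, and it can be used without loss at a chosen state only if its quantizer resolves that threshold. Stationary distributions can thus prescribe which sequences may be used at which moments. Representing a false literal by a consumed resource follows [6]. The new ingredients are the threshold clock and a way of carrying an assignment along a random walk with bounded supports.

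For the second question, we show that the exact constant is $1-1/e$. The lower bound is of the standard correlation-gap type [11]. The matching example contradicts the theorem in [1, Sec. III].

Section II formulates the problem, and Section III proves the complexity result. Section IV treats the decoupling approach, and Section V gives a numerical example.

## II. Problem formulation

Let $\{X_i(m):m\in[n]\}$, $i\in[M]$, be independent sequences of nonnegative, integrable, i.i.d. random variables, and let $1\le K\le M$. We write $X_i$ for a generic element of sequence $i$. A sequence is *active* until one of its elements is accepted.

At each instant, a policy chooses $K$ sequences, using past observations and private randomness. It observes their current elements and may accept any that belong to active sequences. We denote by $\mathrm{OPT}$ the largest expected sum of accepted elements.

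If $S$ is the active set and $t$ instants remain, the optimal value satisfies $V(S,0)=0$ and
$$
V(S,t)=\max_{|R|=K}\mathsf E\max_{J\subseteq R\cap S}\Big\{\sum_{i\in J}X_i+V(S\setminus J,t-1)\Big\}. \tag{1}
$$
For $K=1$ and $S\neq\emptyset$, this gives an optimal policy that observes an active sequence $i$ determined by $(S,t)$, and accepts exactly when
$$
X_i\ge V(S,t-1)-V(S\setminus\{i\},t-1). \tag{2}
$$
In complexity statements, $n$ is given in unary, and each distribution is a finite list of rational values and probabilities.

*Remark:* The formal definition in [1] also permits picking an unobserved element. Under that reading, a sequence still active at instant $n$ earns its mean $\mu_i$. The optimum is then $\sum_i\mu_i$ plus our $\mathrm{OPT}$ for the variables $(X_i-\mu_i)^+$ and length $n-1$. If $X$ has an atom at $0$, put $c=\mathsf EX/\mathsf P(X=0)$ and $X'=X+c\,\mathbf 1\{X>0\}$. Then $\mathsf EX'=c$ and $(X'-c)^+=X$. Our hard distributions have an atom at $0$, so hardness of approximation with seven support points holds under both readings.

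## III. The Complexity of the Joint Problem

**Theorem III.1.** *Deciding whether $\mathrm{OPT}\ge\lambda$, for a given rational $\lambda$, is in PSPACE. For every fixed $K\ge1$, it is PSPACE-hard to distinguish*
$$
\mathrm{OPT}\ge\lambda\qquad\text{from}\qquad \mathrm{OPT}\le\lambda-n^{-32},
$$
*even when every distribution has at most seven support points, and $M$ and all numerators and denominators are bounded by a polynomial in $n$.*

*For $K=1$, the distributions can also be required to be supported in $[0,1]$, to have the same mean, and to lie within total variation distance $1/n$ of one Bernoulli distribution.*

The proof occupies this section. We make no attempt to optimize exponents.

### A. A request game

A *request game* has a finite set $U$ of items and lasts for steps $s=0,\dots,T-1$. Each step ends with an independent toss of a coin that shows tails with probability $\gamma$. The *position* at step $s$ is $(s,d)$, where $d$ is the number of earlier tails.

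Some positions carry a *request*, which is a subset of $U$. At such a position, the player either names an item of the request that is still present, or pays $1$. A named item is removed if the toss of that step shows heads. Let $\kappa$ be the least expected total payment.

We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$ [12], [13]; see also [14]. Let $\psi$ be a CNF formula whose variables $z_1,\dots,z_N$ are set in order, some by a player and the others by fair coins. It is PSPACE-hard to distinguish two cases:

- **Yes:** the player can satisfy $\psi$ for all coin outcomes.
- **No:** no strategy satisfies $\psi$ with probability above $1/2$.

Indeed, the protocol has public coins and perfect completeness, and the verifier's final computation can be written as clauses over extra player variables placed last.

**Lemma III.2.** *Given a request game and $\varepsilon$, with the integers $T$, $1/\gamma\ge2$ and $1/\varepsilon$ in unary, it is PSPACE-hard to distinguish $\kappa\le\varepsilon$ from $\kappa\ge10\varepsilon$. This holds even if every item belongs to at most four requests.*

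*Proof:* Let $\psi$ have clauses $C_0,\dots,C_{L-1}$, and put
$$
u=100L(N+1),\quad \rho=u^3,\quad \Lambda=(4N\rho)^2,\quad \gamma=\frac1{\Lambda u^2},\quad \varepsilon=\frac1{100L}.
$$
The game has rounds $r=0,\dots,\rho-1$. Each consists of $4N$ *working* steps followed by $\Lambda$ *idle* steps. The *node* $(r,d)$ consists of the positions of the working steps of round $r$ with $d$ earlier tails.

For $0\le d\le N$, node $(r,d)$ owns two items labelled $z_j$ and $\bar z_j$ for each $j\le d$, and one item labelled $*_j$ for each $j>d$. A removed literal will mean that the literal is false, and a removed $*_j$ that $z_j$ is not yet set. The following requests are placed at distinct positions of their nodes.

1. Node $(0,0)$ has a singleton request for each of its items.
2. For $r\ge1$ and $d\le N$, node $(r,d)$ has a request $\{i\}\cup\mathrm{next}(i)$ for each item $i$ of $(r-1,d)$ and, if $d\ge1$, of $(r-1,d-1)$. Here $\mathrm{next}(i)$ consists of the item of $(r,d)$ with the same label, except when the label is $*_d$. In that case it consists of both items $z_d,\bar z_d$ of $(r,d)$ if $z_d$ is a player variable. If $z_d$ is random, it consists of $z_d$ for odd $r$ and of $\bar z_d$ for even $r$.
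3. For $r\ge1$, node $(r,N+1)$ has one request, consisting of the items of $(r-1,N)$ labelled by the literals of $C_{r\bmod L}$.

A node has at most $4N$ requests. An item lies in at most two requests of its own node and at most two of the next round.

Call a play *regular* if all working steps show heads. A play is irregular with probability at most $4N\rho\gamma$. In a regular play, round $r$ passes through a single node $(r,d_r)$, and every named item is removed.

*Yes case.* At a request $\{i\}\cup\mathrm{next}(i)$, the player names $i$ if it is present, and otherwise a member of $\mathrm{next}(i)$. When there are two members, the player names the literal that the winning strategy makes false. At other requests, any present item is named.

Consider a regular play, and look at the items of the nodes $(r,\cdot)$ at the end of round $r$. By induction, either none is removed, or exactly one per variable is removed. In the second case these belong to $(r,d_r)$, and they are the false literal for $j\le d_r$ and $*_j$ for $j>d_r$. The first case occurs once $d_r$ has jumped by more than one or has exceeded $N$.

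Thus every request of type 2 can be served. So can every request of type 3, since each clause has a true literal. Payments occur only in irregular plays, and
$$
\kappa\le(4N\rho)^2\gamma=u^{-2}\le\varepsilon .
$$

*No case.* Fix an optimal deterministic strategy and condition on regularity. The numbers $\xi_r$ of tails in the rounds are i.i.d. $\mathrm{Bin}(\Lambda,\gamma)$. Extend them to an infinite sequence. Then $p=\mathsf P(\xi_r\ge1)$ lies in $[u^{-2}/2,u^{-2}]$, and $\mathsf P(\xi_r\ge2)\le u^{-4}$.

Let $r_0=0$, and let $r_1<r_2<\cdots$ be the indices $r\ge1$ with $\xi_{r-1}\ge1$. Define an assignment as follows.

- A random variable $z_j$ is false exactly when $r_j$ is odd.
- A player variable $z_j$ is false exactly when $r_j<\rho$ and the item $z_j$ of node $(r_j,j)$ is removed in round $r_j$.

The values of $z_1,\dots,z_j$ are determined by the idle tosses before round $r_j$. The gap $r_{j+1}-r_j$ is independent of these tosses and geometric with parameter $p$. Its parity is therefore within $p$ of a fair coin, and each residue modulo $L$ has probability at least $(1-Lp)/L$.

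It follows that $\psi$ is false with probability at least $1/2-Np\ge0.49$. The clause $C_{r_{N+1}\bmod L}$ is then false with total probability at least $0.48/L$.

By a union bound and Markov's inequality, the probability that $\xi_r\ge2$ for some $r<\rho$, or that $r_{N+1}\ge\rho$, is at most
$$
\rho u^{-4}+\frac{2u^2(N+1)}{\rho}\le\frac1{40L}.
$$
Suppose neither happens and the clause is false. As long as the player has not paid, induction on $r$ shows that the false literals and the items $*_j$ of each visited node are removed. Hence the request at $(r_{N+1},N+1)$ cannot be served.

So the player pays with conditional probability at least $0.45/L$. Regularity has probability at least $1/2$, and thus $\kappa\ge10\varepsilon$. ∎

### B. Separating the thresholds

Fix a game from Lemma III.2 with $G\ge1$ requests. Let $H$ be the maximum of $|U|$, $T$, $G+1$, $1/\gamma$, $1/\varepsilon$ and a sufficiently large absolute integer constant. Put
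$$
n=H^{50},\qquad w=H^2/\sqrt n,\qquad \delta=n^{-14},\qquad \eta=n^{-17}.
$$
All constants implicit in $O(\cdot)$ are absolute.

A *state* $(k,t)$, with $1\le k,t\le n$, records the number of active sequences and the number of remaining instants. For $K=1$ and identical Bernoulli$(q)$ sequences, its optimal value is $\mathsf E\min\{k,\mathrm{Bin}(t,q)\}$. The threshold (2) is then
$$
b(k,t)=\mathsf P\big(\mathrm{Bin}(t-1,q)\ge k\big). \tag{3}
$$

The *free walk* starts at $(M,n)$. It moves from $(k,t)$ to $(k-1,t-1)$ with probability $q$ and to $(k,t-1)$ otherwise, until a coordinate is zero. We identify the game position $(s,d)$ with the state $(M-s+d,n-s)$, so that heads means acceptance. States that carry requests are *request states*.

**Lemma III.3.** *In time polynomial in $H$, one can find $M\le n$, $\beta\in[1/3,2/3]$, and a multiple $q$ of $n^{-6}$ with $0<q-(1-\gamma)\le\frac2{3n^2}$, such that the following hold. Call a state central if $|b-\beta|\le w$.*

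*(a) Every state reachable in fewer than $T$ steps has $|b-\beta|\le w/2$.*

*(b) Every central state has $H^{10}<k<t\le17k$.*

*(c) If $\omega$ is a request state and $\omega'$ is any other state, then $|b(\omega)-b(\omega')|>4\delta$.*

*(d) Call a path crowded if, starting from one of its states $(k,t)$, it visits at least $k/(2H)$ central states. The free walk is crowded with probability at most $n2^{-\lfloor H/4\rfloor}$.*

*Proof:* We use two standard binomial estimates, which follow from Stirling's formula and Chebyshev's inequality. There is an absolute constant $C$ such that, for a binomial variable $B$ with variance $\sigma^2>0$ and an integer $x$,
$$
\mathsf P(B=x)\le C/\sigma, \tag{4}
$$
$$
\mathsf P(B=x)\ge\frac1{C\sigma}\quad\text{if }\sigma\ge C\text{ and }\mathsf P(B\ge x)\in[\tfrac14,\tfrac34]. \tag{5}
$$

Let $q_0=1-\gamma$ and $I=[q_0+\frac1{3n^2},q_0+\frac2{3n^2}]$. On $I\cup\{q_0\}$ we have $q\ge1/2$ and $q(1-q)\ge1/(4H)$. If $t-1\ge4k$, Chebyshev's inequality gives $1-b(k,t)\le4/(t-1)$. Hence
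$$
b(k,t)\in[\tfrac14,\tfrac34]\quad\Longrightarrow\quad k<t\le17k. \tag{6}
$$

*Parts (a) and (b).* First take $q=q_0$. By (6), at most $17H^{20}$ states with $k\le H^{10}$ have $b\in[1/4,3/4]$. Remove the closed $2w$-neighborhoods of their values from $[1/3,2/3]$. Since $w=H^{-23}$, an interval of length greater than $w$ remains.

As $M$ runs from $1$ to $n$, the value $b(M,n)$ falls from nearly $1$ to $0$, in steps of size $O(\sqrt{H/n})<w$ by (4). Choose $M$ so that it lies in the remaining interval, and call this value $\beta$. By (6), $M\ge n/17$.

Replacing $q_0$ by any $q\in I$ changes each $b(k,t)$ by at most $1/n$. Together with (6), this gives (b).

Next, $b(k,t)$ is a weighted average of $b(k-1,t-1)$ and $b(k,t-1)$. By (4), each of the first $T$ steps changes $b$ by $O(\sqrt{H/n})$. This gives (a). Both parts hold for every $q\in I$.

*Part (c).* Fix a request state $\omega=(k,t)$ and another state $\omega'=(k',t')$. If $k'\ge t'$, then $b(\omega')=0$, and (a) suffices. Otherwise, let $f$ and $\tilde f$ be the derivatives of $b(\omega)$ and $b(\omega')$ with respect to $q$. We have
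$$
f(q)=k\binom{t-1}{k}q^{k-1}(1-q)^{t-1-k}=\frac kq\,\mathsf P(\mathrm{Bin}(t-1,q)=k).
$$
By (a) and (5), $f\ge1$ on $I$. The function $g=\ln(\tilde f/f)$ satisfies
$$
g'(q)=\frac{(k'-k)-(t'-t)q}{q(1-q)}.
$$

A fraction with denominator at most $n$ either equals $q_0$ or differs from it by at least $n^{-2}$. It is therefore at distance at least $1/(3n^2)$ from $I$. If $t'=t$, the numerator above is a nonzero integer. In all cases, $|g'|\ge n^{-2}$ on $I$.

Let $q^*$ minimize $|g|$ on $I$. On each side of $q^*$, the function $g$ has constant sign and $|g(q)|\ge n^{-2}|q-q^*|$. Thus $D=b(\omega)-b(\omega')$ is monotone on each side, and
$$
|D'(q)|=f(q)\,|1-e^{g(q)}|\ge\frac{|q-q^*|}{2n^2}.
$$
If two points $x,y$ on one side both have $|D|\le4\delta$, then $(x-y)^2/(4n^2)\le8\delta$. So $\{|D|\le4\delta\}$ lies in two intervals of length $6n^{-6}$, and contains at most $14$ multiples of $n^{-6}$.

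There are at most $Hn^2$ pairs $(\omega,\omega')$, while $I$ contains at least $n^4/4$ such multiples. Exhaustive search, in exact rational arithmetic, finds one satisfying (c).

*Part (d).* By (b) and (5), for each $t$ there are $O(1+w\sqrt n)=O(H^2)$ central values of $k$.

Start the free walk at any state with at most $k$ active sequences. By (b), central states can occur at no more than $17k$ different lags $j\ge0$. By (4), the probability of a central state at lag $j\ge1$ is $O(H^{5/2}/\sqrt j)$. The expected number of central visits is therefore at most $H^3\sqrt k/2$.

By Markov's inequality and the strong Markov property, the probability of at least $a\lceil H^3\sqrt k\rceil$ visits is at most $2^{-a}$, for every integer $a\ge0$. For $k>H^{10}$, this bounds the probability of at least $k/(2H)$ visits by $2^{-\lfloor H/4\rfloor}$. For $k\le H^{10}$ there are no central visits, by (b). A union bound over the $n$ steps completes the proof. ∎

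### C. The sequences

For each request state $\omega$, let $x_\omega$ be a multiple of $\delta/4$ nearest to $b(\omega)$. Let $Y$ take each of the $2G$ values $x_\omega\pm\delta$ with probability $\eta$. The remaining probability is split between $1$ and $0$ in the ratio $q:(1-q)$.

By Lemma III.3(c), the intervals $[x_\omega-\delta,x_\omega+\delta]$ are disjoint. The gaps between consecutive atoms of $Y$ are thus of two kinds: the $G$ *narrow* gaps $(x_\omega-\delta,x_\omega+\delta)$, and $G+1$ *wide* gaps. The two wide gaps adjacent to $0$ and $1$ are called *outer*.

We take $K=1$ and define $M$ sequences. Each one cuts the support of $Y$ at certain gaps, and its elements are distributed as the conditional mean of $Y$ given the resulting cell.

- Each item $i\in U$ has a sequence, which cuts at the two outer gaps and at the narrow gaps of the requests containing $i$.
- The other $M-|U|$ sequences are *fillers*. They are divided as evenly as possible into $G+1$ types, one for each wide gap. A filler cuts at the two outer gaps and at the gap of its type.

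Each sequence has at most six cuts, and hence at most seven values. All have mean $\mathsf EY$, and all are within total variation distance $2G\eta$ of Bernoulli$(q)$.

Let $W(k,t)$ be the optimal value for $k$ sequences distributed as $Y$. It is computable in polynomial time from $W(0,t)=W(k,0)=0$ and
$$
W(k,t)=\mathsf E\max\{Y+W(k-1,t-1),\,W(k,t-1)\}. \tag{7}
$$

**Lemma III.4.** *The constructed instance satisfies*
$$
\tfrac34\kappa-H^{-2}\le\frac{W(M,n)-\mathrm{OPT}}{\eta\delta}\le\tfrac54\kappa+H^{-2}.
$$

*Proof:* Put $\theta(k,t)=W(k,t-1)-W(k-1,t-1)$. One extra pick is worth between $0$ and $1$, so $\theta\in[0,1]$.

By induction in (1) and (7), both $V(S,t)$ and $W(|S|,t)$ are within $2G\eta t$ of the Bernoulli value. Hence $\theta(k,t)$ and the true thresholds (2) are within $4G\eta n\le\delta/8$ of $b(k,t)$. Lemma III.3 now gives three facts:

- At a request state $\omega$, we have $|\theta(\omega)-x_\omega|\le\delta/4$.
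- At every other state, $\theta$ lies in a wide gap, where $0$ and $1$ count as points of the outer gaps.
- If $\theta$ is not in an outer gap, the state is central.

Realize each observation as the quantization of a fresh copy of $Y$. Decisions depend on that copy only through its cell, so paying $Y$ in place of its conditional mean preserves expected rewards. Call a decision *wrong* if it accepts $Y<\theta$ or rejects $Y>\theta$. For any policy that observes an active sequence whenever one exists, telescoping (7) gives
$$
W(M,n)-\text{expected reward}=\mathsf E\sum_{\text{steps}}|Y-\theta|\,\mathbf 1\{\text{wrong decision}\}. \tag{8}
$$

A policy that accepts $1$ and rejects $0$ has conditional acceptance probability within $2G\eta$ of $q$, and thus within $n^{-2}$ of $1-\gamma$. Its first $T$ decisions can be coupled with the coins of the game, with failure probability at most $Tn^{-2}$.

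*Lower bound.* Take the optimal policy (2). By Lemma III.3(a), it accepts $1$ and rejects $0$ during the first $T$ steps.

It defines a game strategy as follows. Simulate the policy, treating heads as acceptance. Name the observed sequence if it belongs to the current request, and pay otherwise. By the coupling, the expected number of request states at which the policy observes a sequence outside the request is at least $\kappa-T^2n^{-2}$.

At such a state, the atoms $x_\omega\pm\delta$ lie in one cell and receive the same decision. One of them is decided wrongly, which contributes at least $\frac34\eta\delta$ to (8). This proves the lower bound.

*Upper bound.* Run an optimal game strategy, treating acceptance as heads. In each case below, accept exactly the cells above the indicated gap.

1. At a request state where the strategy names an item, observe that item and use the narrow gap. There is no loss in (8).
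2. At a request state where the strategy pays, use the wide gap immediately above the narrow one, with a filler of that type. Only $x_\omega+\delta$ is decided wrongly, so the loss is at most $\frac54\eta\delta$.
3. If $\theta$ lies in a wide gap that is not outer, use that gap with a filler of that type. There is no loss.
4. If $\theta$ lies in an outer gap, use that gap. If the first $T$ steps are over and an item is active, observe an active item. Otherwise observe an active filler of a currently most numerous type. There is no loss.

If the type needed in rule 2 or 3 is exhausted, observe any active sequence and accept only the value $1$. This loses at most $2G\eta$. It cannot happen during the first $T$ steps, so the simulation of the game is undisturbed.

We claim that exhaustion implies a crowded path. Consider the last earlier step at which rule 4 used the exhausted type, or the initial step if there is none. Let $k$ sequences be active at that step, of which $c$ have this type.

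If that step is after the first $T$ steps, no item was active, so $c\ge k/H$. Otherwise $k\ge M-T$ and $c\ge k/H-2$. In both cases, $c\ge k/(2H)$.

At most one of these $c$ fillers was consumed by rule 4. The others were consumed at central states, and the state at which the type is found missing is also central. This gives at least $c$ central visits and proves the claim.

Couple the whole path with the free walk. By Lemma III.3(d), exhaustion has probability at most $n2^{-\lfloor H/4\rfloor}+2G\eta n$. Thus (8) is at most
$$
\tfrac54\eta\delta\,(\kappa+T^2n^{-2})+2G\eta n\big(n2^{-\lfloor H/4\rfloor}+2G\eta n\big).
$$
Since $\eta=\delta n^{-3}$ and $n=H^{50}$, this is at most $\eta\delta(\frac54\kappa+H^{-2})$ for large $H$. ∎

### D. Completion of the proof

*Proof of Theorem III.1:* Evaluate (1) depth first. The recursion has depth $n$. If $Q$ is a common denominator of the input numbers, all values are multiples of $Q^{-(Kn+1)}$ and have polynomial length. This proves membership in PSPACE.

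For hardness with $K=1$, combine Lemmas III.2 and III.4. The difference $W(M,n)-\mathrm{OPT}$ is at most $2\varepsilon\eta\delta$ in the yes case, and at least $7\varepsilon\eta\delta$ in the no case. Since $\varepsilon\eta\delta\ge n^{-32}$, we can choose a multiple $\lambda$ of $n^{-33}$ with
$$
2\varepsilon\eta\delta\le W(M,n)-\lambda\le3\varepsilon\eta\delta .
$$
The two cases become $\mathrm{OPT}\ge\lambda$ and $\mathrm{OPT}\le\lambda-4n^{-32}$.

All probabilities are multiples of $n^{-23}$. Every value is an average of at most $2G$ multiples of $\delta/4$. So all numerators and denominators are polynomially bounded.

For $K>1$, add $K-1$ sequences that equal $n/\pi$ with probability $\pi=n^{-35}/K$, and $0$ otherwise. Let $\mathrm{OPT}'$ be the new optimum. Observing a new sequence at every instant earns
$$
\frac n\pi\big(1-(1-\pi)^n\big)\ge n^2-\pi n^3 .
$$
Hence $\mathrm{OPT}'\ge\mathrm{OPT}+(K-1)n^2-n^{-32}$.

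Conversely, take any policy, and let $E$ be the event that it ever observes two original sequences at one instant. Each observation of a new sequence has mean $n$, and on $E$ at least one such observation is forgone. The new sequences thus earn at most $(K-1)n^2-n\mathsf P(E)$.

Before the first such instant, the original sequences are handled by a randomized policy with $K=1$. From that instant on, they earn at most $M\le n$. Their expected reward is therefore at most $\mathrm{OPT}+n\mathsf P(E)$.

So $\mathrm{OPT}'\le\mathrm{OPT}+(K-1)n^2$, and $\lambda'=\lambda+(K-1)n^2-n^{-32}$ gives the required gap. ∎

**Corollary III.5.** *For every fixed $K$, the value $\mathrm{OPT}$ of seven-point instances has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$. If every seven-point instance with $K=1$ has a policy of expected reward at least $\mathrm{OPT}-n^{-33}$ computed by a randomized circuit of size polynomial in the input length, then $\mathrm{MA}=\mathrm{PSPACE}$.*

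*Proof:* The hard instances have $\mathrm{OPT}\le Kn^2$, so an inverse polynomial relative error resolves the gap.

For the second claim, a prover supplies the circuit, and a randomized verifier simulates it. The total reward lies in $[0,n]$, so polynomially many runs estimate its mean within $n^{-33}$ with high probability. In the yes case, some circuit earns at least $\lambda-n^{-33}$. In the no case, no policy earns more than $\lambda-n^{-32}$. This is a Merlin–Arthur protocol for a PSPACE-hard problem. ∎

*Remark:* The second claim places no limit on preprocessing. Unless $\mathrm{MA}=\mathrm{PSPACE}$, no rule that compares indices and thresholds read from polynomial-size tables is always optimal, however the tables are computed.

## IV. The Decoupling Approach

Let $V_i(j)$ be the optimal reward from $j$ observations of sequence $i$ alone. Then $V_i(0)=0$ and
$$
V_i(j+1)-V_i(j)=\mathsf E\big(X_i-V_i(j)\big)^+. \tag{9}
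$$
The best decoupled reward is
$$
\mathrm{DEC}=\max\Big\{\sum_iV_i(n_i):\ n_i\in\{0,\dots,n\},\ \sum_in_i=Kn\Big\}.
$$
Every such allocation can be scheduled: list sequence $i$ consecutively $n_i$ times, and assign the entries cyclically to the $n$ instants. The increments (9) are nonincreasing in $j$, so choosing the $Kn$ largest increments finds the best allocation. In particular, the allocation proposed in [1] earns at most $\mathrm{DEC}$.

**Theorem IV.1.** *Every instance satisfies $\mathrm{DEC}\ge(1-1/e)\mathrm{OPT}$. For every fixed $K$, no larger constant holds for all $M$, $n$ and distributions.*

*Proof:* Under an optimal policy, let $a_i$ be the expected number of observations of sequence $i$, and $r_i$ the expected reward from it. For $x\ge0$, the accepted element is at most $x$ plus the sum of the observed excesses over $x$. Hence
$$
r_i\le x+a_i\,\mathsf E(X_i-x)^+ .
$$
Interpolate $V_i$ linearly. If $a_i>0$, then (9) gives
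$$
V_i'(y)\ge\frac{r_i-V_i(\lfloor y\rfloor)}{a_i}\ge\frac{r_i-V_i(y)}{a_i}
$$
at noninteger $y$. Integrating gives $V_i(a_i)\ge(1-1/e)r_i$, which also holds when $a_i=0$.

The polytope $\{y:\lfloor a_i\rfloor\le y_i\le\lceil a_i\rceil,\ \sum_iy_i=Kn\}$ contains $(a_i)$ and has integral vertices. The function $\sum_iV_i(y_i)$ is affine on it. Hence $\mathrm{DEC}\ge\sum_iV_i(a_i)\ge(1-1/e)\mathrm{OPT}$.

For sharpness, take positive integers $u,v$, and let there be $M=Kv$ Bernoulli$(1/u)$ sequences of length $n=uv$. By concavity, the equal allocation is best, so
$$
\mathrm{DEC}=M\big(1-(1-1/u)^u\big). \tag{10}
$$
An adaptive policy can split the sequences into $K$ groups of size $v$, and move to the next sequence of a group after each success. With $B\sim\mathrm{Bin}(uv,1/u)$,
$$
\mathrm{OPT}\ge K\,\mathsf E\min\{v,B\}=K\big(v-\tfrac12\mathsf E|B-v|\big)\ge M\Big(1-\frac1{2\sqrt v}\Big). \tag{11}
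$$
Letting $u,v\to\infty$ completes the proof. ∎

## V. Numerical example

Take $K=1$, $M=64$, $n=256$ and Bernoulli$(1/4)$ sequences. By (10), every fixed allocation earns at most $43.75$. By (11), the joint optimum is at least $60$. The ratio is below $0.73$, contrary to the guarantee of $0.745$ in [1, Sec. III].

The argument in [1] fails at its last inequality, which bounds the expected sum of maxima over random sample sizes by the best deterministic allocation. Those sample sizes depend on the observed values, and the example exploits this dependence. Permitting unobserved picks does not restore the guarantee, since it adds at most $M/u$ to (10) and leaves the limiting ratio at $1-1/e$.
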